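# Sharp Limits of Information-Theoretic Surrogate Analyses of Gradient Descent in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghifam et al. (2023) showed that mutual-information bounds for gradient descent in stochastic convex optimization stay vacuous when the final iterate is perturbed by optimally tuned isotropic Gaussian noise. Their loss is non-smooth, and its dimension $d$ is exponential in the sample size $n$. We prove this failure for a smooth loss in dimension $d=n$. Our result covers additive noise of any law, and any post-processing of the final iterate chosen from an exponentially long list with knowledge of the data distribution. For $d\le n$, the best bound that such surrogates give has order $\sqrt{(d/n)\log(en/d)}$, so linear dimension is the exact threshold.

We then let the surrogate be any learning algorithm. We determine the least information needed for excess risk $\varepsilon$ in every dimension; for input-output mutual information it has order $d/(n\varepsilon^2)$. The best surrogate bound has order $\min\{d,D\}^{1/4}/\sqrt n$, where $D=n^2$ for input-output mutual information, $D=n$ for conditional mutual information, and $D=n^{2/3}$ for individual-sample conditional mutual information.

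## 1 Introduction

This paper determines how well information-theoretic generalization bounds, applied through a surrogate algorithm, can describe gradient descent (GD) in stochastic convex optimization (SCO). A surrogate analysis replaces GD by an algorithm that reveals less about the sample. It bounds the generalization error of that algorithm by an information term, and pays a residual for the change in the population and empirical risks.

Suitably tuned GD has generalization error $O(1/\sqrt n)$ in every dimension. Haghifam, Rodríguez-Gálvez, Thobaben, Skoglund, Roy and Dziugaite [HRT+23] proved that the Gaussian surrogate cannot explain this. On a non-smooth problem of dimension $\Theta(n^22^n)$, the information term plus the residual is $\Omega(1)$ for every noise variance. They asked for the smallest dimension in which this happens, whether it happens for smooth losses, and whether other surrogates, such as the Gibbs algorithm, do better. We answer these three questions.

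### 1.1 Contributions

1. We show that the surrogate bound is vacuous for a smooth loss in dimension $d=n$ (Theorem 2). One distribution defeats all additive noise laws and any prescribed list of $e^{cn}$ post-processing maps. For $d\le n$ we find the exact order of the best bound, including the logarithm. Gaussian noise of variance $1/n$ attains it (Theorem 1).

2. We show that the same construction defeats evaluated and individual-sample bounds applied to these surrogates, and classical PAC-Bayes bounds with any prior (Theorem 2 and Corollary 3).

3. For six information measures, we determine up to universal constants the information that an accurate learner must reveal, as a function of $n$, $d$ and the accuracy (Theorems 1 and 4).

4. We deduce the exact order of the best bound obtainable from arbitrary distribution-free surrogates (Theorem 5). A regularized Gibbs algorithm, run on a subsample when $d$ is large, is optimal. No such surrogate recovers the rate $1/\sqrt n$ unless $d$ is bounded.

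### 1.2 Related Work

The lower bounds that followed [HRT+23] show that accuracy forces information. For learners with excess risk $\varepsilon$ and sample complexity $n$, Livni [Liv23] proved that input-output mutual information is $\tilde\Omega(d/(\varepsilon^5n^6))$. We obtain the sharp order $d/(n\varepsilon^2)$. Attias et al. [ADH+24] proved that conditional mutual information (CMI) and its individual-sample version are $\Omega(1/\varepsilon^2)$ when $d\gtrsim n^2\log n$. We obtain the sharp order $\min\{1,d/n\}/\varepsilon^2$ for CMI in every dimension. Voitovych et al. [VHA+25] proved related tracing results.

The closest recent work is by Yueksel [Yue26], who proved that loss-difference CMI is $\Theta(n)$ when $d\gtrsim n$ and the learner has the optimal sample size. Our Theorem 4 builds on the tools combined there: the Beta fingerprinting identity of [SU17], an operator-norm estimate as in [ADH+24], and an inequality for a fair bit. We add the full range of $(n,d,\varepsilon)$, the sharp individual-sample rates, and distribution-dependent selection of the learner.

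Accuracy-based bounds cannot yield Theorem 2, because a surrogate may give up accuracy to save information. Livni [Liv23] noted that subsampling gives a CMI bound of order $n^{-1/4}$. Theorem 2 uses a different obstruction: the final iterate does not reveal which of its coordinates matter.

Our upper bounds use the regularized exponential mechanism and its stability analysis, due to Gopi, Lee and Liu [GLL22], and the relation between information and generalization for Gibbs algorithms [ABT+21]. The positive results of [WM23b, SNZ25, PZW+25] use stability-scaled bounds, signed distortions, or distribution-dependent auxiliary outputs. They fall outside our lower bounds.

## 2 Preliminaries

### 2.1 Notation and Stochastic Convex Optimization

Logarithms are natural. The symbols $c,C,n_0$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

Let $\mathcal C_d$ be the class of problems $(\mathcal W,\mathcal Z,f)$ in which $\mathcal W$ is a closed convex subset of the unit ball of $\mathbb R^d$ containing $0$, and each $f(\cdot,z)$ is convex and $1$-Lipschitz. We assume $|f(0,z)|\le1$, which can be arranged by subtracting a function of $z$.

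For $S=(Z_1,\dots,Z_n)\sim\mathcal D^{\otimes n}$, write
$$F(w)=\mathbb E_{Z\sim \mathcal D} f(w,Z),\qquad \hat F(w)=\frac1n\sum_i f(w,Z_i),\qquad F^\star=\min_{\mathcal W}F.$$
An algorithm $\mathcal A$ maps $S$ to a random $W\in\mathcal W$. Its excess risk is $\mathrm{Exc}(\mathcal A)=\mathbb EF(W)-F^\star$, and its expected generalization error is $\mathrm{EGE}(\mathcal A)=\mathbb E[F(W)-\hat F(W)]$.

### 2.2 Information Measures

Let $\tilde S=(\tilde Z_{s,i})_{s\in\{0,1\},i\in[n]}$ have i.i.d. entries with law $\mathcal D$. Let $U$ be independent and uniform on $\{0,1\}^n$, and set $Z_i=\tilde Z_{U_i,i}$. Let $\mathbf f=(f(W,\tilde Z_{s,i}))_{s,i}$ and $L_i=f(W,\tilde Z_{0,i})-f(W,\tilde Z_{1,i})$. We consider six information terms:

$$\begin{aligned}
\Gamma_{\rm MI}&=\sqrt{I(W;S)/n},&\Gamma_{\rm iMI}&=\tfrac1n\textstyle\sum_i\sqrt{I(W;Z_i)},\\
\Gamma_{\rm CMI}&=\sqrt{I(W;U\mid\tilde S)/n},&\Gamma_{\rm iCMI}&=\tfrac1n\textstyle\sum_i\sqrt{I(W;U_i\mid\tilde Z_{0,i},\tilde Z_{1,i})},\\
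\Gamma_{\rm eCMI}&=\sqrt{I(\mathbf f;U\mid\tilde S)/n},&\Gamma_{\rm ld}&=\tfrac1n\textstyle\sum_i\sqrt{I(L_i;U_i)}.
\end{aligned}$$

Each bounds $\mathrm{EGE}(\mathcal A)$ up to a constant [XR17, BZV20, SZ20, RBTS20, ZTL22, WM23a]. Data processing, the chain rule and Jensen's inequality give the standard relations

$$\begin{gathered}
\Gamma_{\rm ld}\le\Big(\tfrac1n\textstyle\sum_iI(L_i;U_i)\Big)^{1/2}\le\Gamma_{\rm eCMI}\le\Gamma_{\rm CMI}\le\Gamma_{\rm MI},\\
\Gamma_{\rm ld}\le\Gamma_{\rm iCMI}\le\Gamma_{\rm iMI}\le\Gamma_{\rm MI}.
\end{gathered}\tag{1}$$

### 2.3 Guarantees for Gradient Descent

GD starts at $W_0=0$ and iterates $W_{t+1}=\Pi_{\mathcal W}(W_t-\eta g_t)$, where $g_t$ is the average of subgradients of the sample losses at $W_t$, each of norm at most one. We assume throughout that
$$T\ge n^2,\qquad \sqrt n/2\le\eta T\le\sqrt n.\tag{2}$$
This includes the choice $T=2n^2$, $\eta=1/(n\sqrt{5n})$ of [HRT+23].

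The optimization bound of [Ora20] and the stability bound of [BFGT20, Theorem 3.2], as stated in [HRT+23, Section 2.3], give
$$\mathbb E[\hat F(W_T)-\min\hat F]\le\frac{2}{\eta T}+\frac{(\log T+2)\eta}{2}\le\frac5{\sqrt n},\qquad
\mathrm{EGE}(\mathrm{GD})\le4\eta\sqrt T+\frac{4\eta T}{n}\le\frac8{\sqrt n}.\tag{3}$$
Since $\mathbb E\min\hat F\le F^\star\le\mathbb EF(W_T)$, it follows that
$$\mathrm{Exc}(\mathrm{GD})\le13/\sqrt n,\qquad \mathbb E\min\hat F\ge F^\star-13/\sqrt n.\tag{4}$$

## 3 Main Questions and Overview of the Results

For a surrogate $\mathcal A$ with output $W$, define the residual and the surrogate bound by
$$\Delta=\mathbb E\big[\,|F(W)-F(W_T)|+|\hat F(W)-\hat F(W_T)|\;\big|\;S\big],\qquad
\mathsf{Bound}_\Gamma(\mathcal A,\mathcal D)=\Gamma+\mathbb E\Delta.$$
Then $\mathrm{EGE}(\mathrm{GD})\le C\,\mathsf{Bound}_\Gamma(\mathcal A,\mathcal D)$. Up to constants, this is the quantity studied in [HRT+23], who explain why dropping the absolute values leads to tautologies.

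*How small can the bound be when the surrogate modifies only the final iterate?* We consider two kinds of modification.

- An **additive surrogate** outputs $\Pi_{\mathcal W}(W_T+\xi)$, where $\xi$ is any random vector independent of the data.
- A **post-processing surrogate** draws its output from $K(W_T,\cdot)$, where $K$ is a Markov kernel on $\mathcal W$.

For MI, CMI and eCMI, the answer is
$$\tau(n,d)=\sqrt{\frac kn\log\frac{en}k},\qquad k=\min\{n,d\}.$$
This equals $1$ for $d\ge n$, and tends to zero exactly when $d=o(n)$.

*How small can the bound be when the surrogate can use the whole sample?* The table gives the answer. The function $\psi_\Gamma(\varepsilon)$ is the order of the least information term compatible with excess risk $\varepsilon$, and $R_\Gamma$ is the order of the best surrogate bound.

| $\Gamma$ | $\psi_\Gamma(\varepsilon)$ | $R_\Gamma(n,d)$ |
|---|---|---|
| MI, iMI | $\sqrt d/(n\varepsilon)$ | $\min\{d^{1/4}/\sqrt n,\ 1\}$ |
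| CMI, eCMI | $\sqrt{\min\{d,n\}}/(n\varepsilon)$ | $\min\{d^{1/4}/\sqrt n,\ n^{-1/4}\}$ |
| iCMI, ld | $\sqrt{\min\{d,\varepsilon^{-2}\}}/(n\varepsilon)$ | $\min\{d^{1/4}/\sqrt n,\ n^{-1/3}\}$ |

A surrogate is a proof device, so it should be allowed some dependence on $\mathcal D$. We let the law of additive noise depend on $\mathcal D$ arbitrarily. Other surrogates may be selected, knowing $\mathcal D$, from a long list that depends on the problem. Remark 2 shows that some restriction of this kind is necessary.

## 4 Information-Theoretic Upper Bounds for Two Surrogates

**Theorem 1.** Fix a problem in $\mathcal C_d$ and any of the six terms $\Gamma$.

(a) The additive surrogate with $\xi\sim\mathcal N(0,I_d/n)$ has $\mathsf{Bound}_\Gamma\le5\tau(n,d)$ for every $\mathcal D$.

(b) For each $\varepsilon\in[n^{-1/2},1]$ there is an algorithm such that, for every $\mathcal D$,
$$\mathrm{Exc}\le4\varepsilon,\qquad \Gamma\le2\psi_\Gamma(\varepsilon),\qquad \mathbb E\Delta\le39\varepsilon.$$

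The algorithm in (b) samples from the density on $\mathcal W$ proportional to
$$\exp\Big(-\frac{d}{\varepsilon m}\sum_{i\le m}f(w,Z_i)-\frac d2\|w\|^2\Big),\tag{5}$$
where $m=n$ or $m=\lceil\varepsilon^{-2}\rceil$. Appendix A gives the proof, which assembles known techniques. Sections 5 and 7 show that both parts are optimal.

## 5 Failure of Final-Iterate Surrogates in Linear Dimension

**Theorem 2 (main theorem).** There are universal constants $c,n_0>0$ such that the following holds for all $n,d\ge n_0$ and all $(\eta,T)$ satisfying (2). Let $k=\min\{n,d\}$. There is a problem in $\mathcal C_d$, whose losses have $\frac12$-Lipschitz gradients, with the following property.

Take any $M\le e^{ck}$ post-processing surrogates, and let $\mathfrak S$ consist of these and all additive surrogates. There is a distribution $\mathcal D$ under which every $\mathcal A\in\mathfrak S$ satisfies
$$\mathbb E\Delta\ge c\,(k/n)^{1/4}\qquad\text{or}\qquad\Big(\Gamma_{\rm eCMI}\ge c\,\tau(n,d)\ \text{ and }\ \Gamma_{\rm ld}\ge c\sqrt{k/n}\Big).$$
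Consequently,
$$\inf_{\mathcal A\in\mathfrak S}\mathsf{Bound}_\Gamma(\mathcal A,\mathcal D)\asymp\tau(n,d)\qquad\text{for }\Gamma\in\{\Gamma_{\rm MI},\Gamma_{\rm CMI},\Gamma_{\rm eCMI}\},$$
and the infimum is at least $c\sqrt{k/n}$ for the other three terms. For $d\ge n$, all six bounds are $\Omega(1)$, although $\mathbb E|F(W_T)-\hat F(W_T)|\le1/\sqrt n$.

*Proof overview.* Appendix B contains the full proof.

- **Construction.** The loss is separable, and the distribution assigns each coordinate one of two roles. A *noise* coordinate has a flat interval of population minimizers, on which GD records a normalized sum of random signs. A *signal* coordinate has a deterministic quadratic loss. We choose the signal targets at random, so that the final iterate has the same law under both roles.
- **A small residual leaves most coordinates in place.** A kernel cannot tell the roles apart. If it moves many noise coordinates, it also moves many signal coordinates, which increases the risk. Additive noise can be aimed at the noise coordinates, but GD reaches each end of the flat interval with constant probability, and the noise then pushes it outside.
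- **Unmoved coordinates carry information.** A constant fraction of the noise coordinates reveal their sign sums to accuracy $(k/n)^{1/8}$. Conditionally on the supersample, this requires $\Omega(k\log(en/k))$ nats.

**Remark 1.** Taking $d=n$ and $\xi\sim\mathcal N(0,\sigma^2I_d)$ gives the $\Omega(1)$ conclusion of the main theorem of [HRT+23], with dimension $n$ in place of $\frac32n^22^n$. By Theorem 1(a), that conclusion is false when $d=o(n)$.

**Remark 2.** A surrogate that outputs a fixed $\delta$-minimizer of $F$ has $\Gamma=0$ and, by (6) below, $\mathbb E\Delta\le2\delta+31/\sqrt n$. A $\delta$-net of $\mathcal W$ gives a list of at most $(3/\delta)^d$ constant kernels that always contains such a surrogate. Thus, for $d=n$, the list length in Theorem 2 is optimal up to the constant in the exponent.

## 6 Implications for PAC-Bayes Bounds

The classical PAC-Bayes lower bound of [HRT+23] uses the average posterior as the prior and leaves other priors open. Our construction handles every prior.

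**Corollary 3.** In Theorem 2, let $d\ge n$. Fix $\mathcal A\in\mathfrak S$, and let $Q(S)$ be the conditional law of its output. For every probability measure $P$ on $\mathcal W$, possibly depending on $\mathcal D$ and $\mathcal A$,
$$\mathbb P\Big(\max\Big\{\sqrt{\mathrm{KL}(Q(S)\|P)/n},\ \Delta\Big\}\ge c\Big)\ge c.$$

The proof is in Appendix C.

## 7 Failure of Arbitrary Surrogates to Reach the Minimax Rate

Consider the linear problem in which $\mathcal W$ is the unit ball, $\mathcal Z=\{\pm d^{-1/2}\}^d$ and $f(w,z)=-\langle w,z\rangle$.

**Theorem 4.** Let $d\ge1$ and $n^{-1/2}\le\varepsilon\le1/8$. Let $\mathcal A_1,\dots,\mathcal A_M$ be algorithms for the linear problem, with $\log M\le d/(6400\,n\varepsilon^2)$. There is a distribution under which every $\mathcal A_a$ with $\mathrm{Exc}(\mathcal A_a)\le\varepsilon$ satisfies $\Gamma\ge c\,\psi_\Gamma(\varepsilon)$ for all six terms.

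Combining the case $M=1$ with Theorem 1(b) determines the worst-case information needed to learn problems in $\mathcal C_d$ to excess risk $\varepsilon\in[4n^{-1/2},1/8]$. In particular,
$$I(W;S)\asymp\frac{d}{n\varepsilon^2},\qquad I(W;U\mid\tilde S)\asymp\frac{\min\{d,n\}}{n\varepsilon^2}.$$
Balancing information against the residual gives the best surrogate bound.

**Theorem 5.** For all $n\ge n_0$, $d\ge1$, $1\le M\le e^{c\sqrt d}$ and each of the six terms,
$$\sup_{(\mathcal W,\mathcal Z,f)\in\mathcal C_d}\ \inf_{\mathcal A_1,\dots,\mathcal A_M}\ \sup_{\mathcal D}\ \min_{a\le M}\ \mathsf{Bound}_\Gamma(\mathcal A_a,\mathcal D)\asymp R_\Gamma(n,d).$$

Both theorems are proved in Appendix D.

**Remark 3.** Access to the sample strictly helps. At $d=n$, the final-iterate surrogates of Theorem 2 give a constant bound, while the Gibbs surrogate gives $O(n^{-1/4})$ even with $\Gamma_{\rm MI}$.

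## 8 Open Questions

1. **The logarithm for individual-sample terms.** For final-iterate surrogates and $d\le n$, we locate the three individual-sample bounds only between the orders $\sqrt{d/n}$ and $\sqrt{(d/n)\log(en/d)}$. Which is correct?
2. **Strongly convex losses.** Theorem 2 uses a flat set of minimizers. What is the best bound obtainable by arbitrary post-processing under strong convexity?
3. **Longer lists.** How does the rate in Theorem 5 change as $\log M$ grows from $\sqrt d$ to $d\log n$?

## Appendix A. Proof of Theorem 1

### A.1 The Gaussian Surrogate

Since $\|W_T\|\le1$, data processing and the capacity formula for the Gaussian channel give $I(W;S)\le\frac d2\log(1+n/d)$. Hence $\Gamma\le\Gamma_{\rm MI}\le\tau$. Projection is non-expansive, so
$$\mathbb E\Delta\le2\,\mathbb E\|W-W_T\|\le2\min\{\sqrt{d/n},2\}\le4\tau.$$

### A.2 The Gibbs Surrogate

We first record a bound on the residual of any surrogate:
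$$\max\{\mathbb EF(W),\mathbb E\hat F(W)\}\le F^\star+\delta\quad\Longrightarrow\quad\mathbb E\Delta\le2\delta+31/\sqrt n.\tag{6}$$
To see this, use $|G(W)-G(W_T)|\le(G(W)-\min G)+(G(W_T)-\min G)$ for $G=F$ and $G=\hat F$, and apply (3) and (4).

Let $\varepsilon^{-2}\le m\le n$, and let $\hat F_m$ be the empirical risk on the first $m$ points. Put $\gamma=d/\varepsilon$ and $H_S=\hat F_m+\frac\varepsilon2\|\cdot\|^2$. The law $Q_S$ in (5) has density proportional to $e^{-\gamma H_S}$ on $\mathcal W$, with respect to Lebesgue measure on its affine hull.

**Stability.** The potential $\gamma H_S$ is $d$-strongly convex. A measure $Q$ on a convex set with such a potential satisfies $\mathbb W_1(Q,Q')^2\le\frac2d\mathrm{KL}(Q'\|Q)$ for all $Q'$, where $\mathbb W_1$ is the Wasserstein distance [BL00]. If $S$ and $S'$ differ in one point, then $H_S-H_{S'}$ is $(2/m)$-Lipschitz. Therefore
$$d\,\mathbb W_1(Q_S,Q_{S'})^2\le\mathrm{KL}(Q_S\|Q_{S'})+\mathrm{KL}(Q_{S'}\|Q_S)
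=\gamma\int(H_S-H_{S'})\,\mathrm d(Q_{S'}-Q_S)\le\frac{2\gamma}m\mathbb W_1(Q_S,Q_{S'}).$$
Thus $\mathbb W_1(Q_S,Q_{S'})\le2/(m\varepsilon)$. Exchanging a training point with a fresh one gives
$$\mathbb E[F(W)-\hat F_m(W)]\le\frac2{m\varepsilon}\le2\varepsilon.\tag{7}$$

**Risk.** Lemma 9 gives $\mathbb E\hat F_m(W)\le\mathbb E\min H_S+d/\gamma\le F^\star+\frac32\varepsilon$. By (7), $\mathbb EF(W)\le F^\star+4\varepsilon$. The unused points are independent of $W$, so $\mathbb E\hat F(W)$ is a convex combination of these two expectations. Now (6) gives $\mathbb E\Delta\le39\varepsilon$.

**Information.** Take $m=n$, and let $S'$ be an independent copy of $S$. By convexity of KL and (7),
$$I(W;S)\le\mathbb E\,\mathrm{KL}(Q_S\|Q_{S'})=\gamma\,\mathbb E[F(W)-\hat F(W)]\le\frac{2d}{n\varepsilon^2}.$$
The equality holds because the log-normalizers cancel in expectation. By (1), all six terms are at most $\sqrt{2d}/(n\varepsilon)$.

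Alternatively, take $m=\lceil\varepsilon^{-2}\rceil\le2\varepsilon^{-2}$. Only $m$ selection bits affect the output, so
$$\Gamma_{\rm eCMI}\le\Gamma_{\rm CMI}\le\sqrt{m/n}\le\frac{\sqrt{2n}}{n\varepsilon},\qquad
\Gamma_{\rm ld}\le\Gamma_{\rm iCMI}\le\frac mn\le\frac2{n\varepsilon^2}.$$
The better choice of $m$ gives $\Gamma\le2\psi_\Gamma(\varepsilon)$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Construction

Set
$$r=\frac1{16},\quad\theta=2^{-18},\quad\rho=\theta\Big(\frac kn\Big)^{1/8},\quad b=\frac{\theta\rho^2}{400},\quad\alpha=\frac{\sqrt n}{8\eta T},\quad q=\Big(1-\frac\eta2\Big)^T.$$
By (2), $\eta\le1$, $\alpha\le1/4$ and $q\le e^{-\sqrt n/4}$.

Let $V_0$ be a sum of $n$ independent uniform signs divided by $8\sqrt n$. Then $\mathbb EV_0^2=1/64$ and $|V_0|\le\sqrt n/8$. Since $\rho\ge\theta n^{-1/8}$, and by the central limit theorem, we may take $n_0$ so large that
$$\frac1n\le b,\quad q\le\min\Big\{\frac\rho2,\frac1{\sqrt n}\Big\},\quad\rho\sqrt n\ge1,\quad\mathbb P(|V_0|\le r)\ge\frac13,\quad\mathbb P(V_0\ge r)\ge\frac14.\tag{8}$$

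Let $\mathcal W=[-k^{-1/2},k^{-1/2}]^k\times\{0\}^{d-k}$ and $\mathcal Z=(\{0,1\}\times[-1,1])^k$. Define
$$f(w,z)=\frac1k\sum_{j\le k}g\big(\sqrt k\,w(j),z(j)\big),$$
where
$$g(u,(0,x))=-\alpha xu+\tfrac14(|u|-r)_+^2,\qquad g(u,(1,x))=\tfrac14(u-x)^2.$$
On $[-1,1]$, each $g(\cdot,z(j))$ is convex, and its derivative is bounded by one and is $\frac12$-Lipschitz. Hence the problem lies in $\mathcal C_d$ and has the stated smoothness. In the coordinates $\sqrt k\,w(j)$, GD splits into $k$ one-dimensional projected gradient iterations on $[-1,1]$, each with step size $\eta$.

For $N\subseteq[k]$ and $y\in[-\frac9{16},\frac9{16}]^k$, define $\mathcal D_{N,y}$ as follows.

- For a noise coordinate $j\in N$, let $Z(j)=(0,\sigma(j))$, where the $\sigma(j)$ are independent uniform signs.
- For a signal coordinate $j\in[k]\setminus N$, let $Z(j)=(1,x_j)$, where $x_j=y_j/(1-q)\in[-1,1]$.

The population risk is
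$$F(w)=\frac1{4k}\Big[\sum_{j\in N}\big(\sqrt k\,|w(j)|-r\big)_+^2+\sum_{j\in[k]\setminus N}\big(\sqrt k\,w(j)-x_j\big)^2\Big].\tag{9}$$
Only the linear terms contribute to $F-\hat F$. An average of $n$ uniform signs has expected absolute value at most $1/\sqrt n$, so $\mathbb E\sup_{\mathcal W}|F-\hat F|\le\alpha/\sqrt n$. This proves the last claim of the theorem.

### B.2 Dynamics of GD

Write $u_j=\sqrt k\,W_T(j)$. For $j\in N$, put $V_j=\frac1{8\sqrt n}\sum_i\sigma_i(j)$, where $\sigma_i$ is the sign vector of $Z_i$. The $V_j$ are independent copies of $V_0$.

**Lemma 6.** For signal coordinates, $u_j=y_j$. For noise coordinates, $u_j=\phi(V_j)$, where $\phi$ is an odd function, not depending on $(N,y,j)$, with
$$\phi(v)=v\quad(0\le v\le r),\qquad r\le\phi(v)\le r+\frac{4v}{\sqrt n}\le\frac9{16}\quad\Big(r\le v\le\frac{\sqrt n}8\Big).$$
Moreover, $\mathbb EF(W_T)\le1/n$.

*Proof.* A signal coordinate follows $a_{t+1}=(1-\eta/2)a_t+\eta x_j/2$ from $a_0=0$, so it ends at $(1-q)x_j=y_j$.

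For a noise coordinate with $V_j=v\ge0$, the update before projection is
$$h(a)=a+\frac vT-\frac\eta2(a-r)_+\qquad(a\ge0).$$
This map is increasing and fixes $a^\star=r+2v/(\eta T)\le r+4v/\sqrt n\le9/16$. Induction gives $\min\{tv/T,r\}\le a_t\le a^\star$, so projection is never active. If $v\le r$, then $a_t=tv/T$ for all $t\le T$. Negative $v$ is symmetric.

Finally, $\mathbb E(|\phi(V_0)|-r)_+^2\le16\,\mathbb EV_0^2/n\le1/n$ and $(y_j-x_j)^2\le q^2\le1/n$. Substitute these bounds in (9). ∎

### B.3 A Small Residual Leaves Most Noise Coordinates in Place

For a surrogate with output $W$, write $\tilde u_j=\sqrt k\,W(j)$. Define its set of moved coordinates by
$$B=\{j\in[k]:|\tilde u_j-u_j|>\rho\}.$$

**Lemma 7.** Suppose $\log(M+1)\le\theta k/8$. There is a pair $(N,y)$ with $m:=|N|\ge k/4$ such that, under $\mathcal D_{N,y}$, every $\mathcal A\in\mathfrak S$ with $\mathbb E\Delta\le b$ satisfies
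$$\mathbb E|B\cap N|\le2\theta m.\tag{10}$$

The hypothesis holds for $M\le e^{ck}$ if $c\le\theta/16$ and $n_0\ge16/\theta$.

*Proof.* **Choice of the distribution.** Draw $N$ uniformly from the subsets of $[k]$. Independently, draw the $y_j$ as i.i.d. copies of $\phi(V_0)$. Then draw the sample from $\mathcal D_{N,y}$. By Lemma 6, conditionally on any value of $N$, the coordinates $u_1,\dots,u_k$ are i.i.d. copies of $\phi(V_0)$. Thus $W_T$ is independent of $N$.

Apply all $M$ kernels to $W_T$ using fresh randomness. Let $B_1,\dots,B_M$ be their moved sets, and let $B_0=\emptyset$. These sets are jointly independent of $N$. Put $X_a=|B_a\cap N|-3|B_a\setminus N|$. Then
$$\mathbb E\big[e^{X_a/2}\mid B_a\big]=\Big(\frac{e^{1/2}+e^{-3/2}}2\Big)^{|B_a|}\le1.$$
By Jensen's inequality, $\mathbb E\max_{0\le a\le M}X_a\le2\log(M+1)\le\theta k/4$.

Let $\Lambda(N,y)=\mathbb E[\max_aX_a\mid N,y]\ge0$. We have $\mathbb E[\,|N|-\Lambda/\theta\,]\ge k/4$, so some pair $(N,y)$ satisfies $|N|-\Lambda/\theta\ge k/4$. Fix this pair. Then $m\ge k/4$, and under $\mathcal D_{N,y}$ every listed kernel satisfies
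$$\mathbb E|B\cap N|\le\theta m+3\,\mathbb E|B\setminus N|.\tag{11}$$

Now suppose $\mathbb E\Delta\le b$. Lemma 6 and (8) give $\mathbb EF(W)\le2b$.

**Listed kernels.** If $j\in B\setminus N$, then $|\tilde u_j-x_j|\ge\rho-q\ge\rho/2$. By (9), $F(W)\ge\rho^2|B\setminus N|/(16k)$. Hence
$$3\,\mathbb E|B\setminus N|\le96kb/\rho^2\le\theta k/4\le\theta m,$$
and (11) gives (10).

**Additive surrogates.** Projection onto $\mathcal W$ clips each coordinate, so $j\in B$ implies $\sqrt k\,|\xi(j)|>\rho$. Fix $j\in N$ and condition on any $\xi$ with this property. By independence, symmetry, (8) and Lemma 6, we have $u_j\operatorname{sign}\xi(j)\ge r$ with probability at least $1/4$. On that event, $|\tilde u_j|\ge r+\rho$. Thus (9) gives
$$2b\ge\mathbb EF(W)\ge\frac{\rho^2}{16k}\sum_{j\in N}\mathbb P\big(\sqrt k\,|\xi(j)|>\rho\big)\ge\frac{\rho^2}{16k}\,\mathbb E|B\cap N|,$$
which implies (10). ∎

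Fix the distribution from Lemma 7. Since $b=\theta^3(k/n)^{1/4}/400$, a surrogate with $\mathbb E\Delta>b$ satisfies the first alternative of Theorem 2. We next show that (10) implies the second alternative.

### B.4 Lower Bound on the Individual-Sample Terms

By Lemma 6 and (8), $\mathbb E[u_jV_j]\ge r^2\,\mathbb P(|V_0|\ge r)\ge2^{-9}$ for $j\in N$. By (10),
$$\sum_{j\in N}\mathbb E(\tilde u_j-u_j)^2\le m\rho^2+8\theta m\le9\theta m.$$
Cauchy–Schwarz gives
$$\sum_{j\in N}\mathbb E[\tilde u_jV_j]\ge2^{-9}m-\sqrt{9\theta m\cdot m/64}\ge2^{-10}m.\tag{12}$$

Let $\tilde\sigma_{s,i}\in\{\pm1\}^N$ be the sign vector of $\tilde Z_{s,i}$, and let $\tilde u_N=(\tilde u_j)_{j\in N}$. The nonlinear terms cancel in the loss differences:
$$L_i=\frac\alpha k\langle\tilde u_N,\ \tilde\sigma_{1,i}-\tilde\sigma_{0,i}\rangle.\tag{13}$$
Apply Lemma 8 with $\omega=\tilde u_N/\sqrt m$ and $X_{s,i}=\tilde\sigma_{s,i}/\sqrt m$. Its variable $\ell_i$ is a fixed positive multiple of $L_i$. The unselected sign vectors are centered and independent of $\omega$, so (12) gives
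$$\sum_i\kappa_i=\frac{8\sqrt n}m\sum_{j\in N}\mathbb E[\tilde u_jV_j]\ge2^{-7}\sqrt n.$$

The surrogate depends on the sample only through the symmetric function $W_T$. Thus $\kappa_i$ and $v_i$ do not depend on $i$, which gives $\kappa_i\ge2^{-7}/\sqrt n$ and $v_i\le C_0(1/n+1/m)\le2C_0/m$. Therefore
$$I(L_i;U_i)\ge\frac{\kappa_i^2}{2v_i}\ge c_1\frac kn,\qquad c_1=2^{-18}/C_0.$$
By (1),
$$\Gamma_{\rm ld}\ge\sqrt{c_1k/n},\qquad I(\mathbf f;U\mid\tilde S)\ge c_1k.\tag{14}$$

### B.5 Lower Bound on the Evaluated CMI

Say that two vectors in $\mathbb R^N$ *agree* if they differ by at most $\rho$ in at least $m/8$ coordinates. Let $V=(V_j)_{j\in N}$.

If $j\in N\setminus B$ and $|V_j|\le r$, then $|\tilde u_j-V_j|\le\rho$. The number of such $j$ is at most $m$ and has mean at least $m/3-2\theta m\ge m/4$. Hence
$$\mathbb P(\tilde u_N\text{ agrees with }V)\ge1/8.\tag{15}$$
We claim that
$$I(\mathbf f;U\mid\tilde S)\ge2^{-13}k\log(n/k)-k.\tag{16}$$
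This is trivial for $n<2k$, so assume $n\ge2k$.

**Recovering the output from the losses.** Consider the $n\times m$ matrix with rows $\tilde\sigma_{1,i}-\tilde\sigma_{0,i}$. Its entries are independent, and each takes any given value with probability at most $1/2$. A column therefore lies in a fixed $j$-dimensional subspace with probability at most $2^{j-n}$. The matrix has rank $m$ except with probability at most $2^{m-n}\le1/16$.

Let $Y=\tilde u_N$ when the rank is $m$, and $Y=0$ otherwise. By (13), $Y$ is a function of $(L,\tilde S)$, where $L=(L_i)_i$. By (15), $Y$ agrees with $V$ with probability at least $1/16$.

**Agreement under independent selection bits.** Let $U',U''$ be fresh independent copies of $U$. Let $V',V''$ be the vectors of normalized sums that they select from the same supersample. Fix $J\subseteq N$ with $|J|=\lceil m/8\rceil\ge k/32$. Given $(L,\tilde S)$, the vectors $V',V''$ are i.i.d., so Jensen's inequality and the triangle inequality give
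$$\mathbb P\Big(\max_{j\in J}|Y_j-V'_j|\le\rho\Big)^2\le\mathbb P\Big(\max_{j\in J}|V'_j-V''_j|\le2\rho\Big).\tag{17}$$

By Hoeffding's inequality, $U'$ and $U''$ differ in at least $n/4$ places except with probability $e^{-n/8}$. Condition on such a pair. The variables $8\sqrt n\,(V'_j-V''_j)$ are then independent sums of at least $n/2$ independent uniform signs. By Lemma 10(a) and (8), each event $|V'_j-V''_j|\le2\rho$ has probability at most
$$\frac{16\rho\sqrt n+1}{\sqrt{n/2}}\le25\rho\le(k/n)^{1/8}.$$
The right side of (17) is thus at most $e^{-n/8}+(k/n)^{k/256}\le2(k/n)^{k/256}$. A union bound over $J$ gives
$$\mathbb P(Y\text{ agrees with }V')\le2^{k+1}(k/n)^{k/512}.$$

Apply Lemma 10(b) to the joint law of $((L,\tilde S),U)$ and the product of its two marginals:
$$I(\mathbf f;U\mid\tilde S)\ge I(L,\tilde S;U)\ge\frac1{16}\Big(\frac k{512}\log\frac nk-(k+1)\log2\Big)-\log2.$$
This proves (16).

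### B.6 Concluding the Proof

Adding $2/c_1$ times the second inequality of (14) to (16) gives
$$(1+2/c_1)\,I(\mathbf f;U\mid\tilde S)\ge2^{-13}k\log(en/k).$$
Hence $\Gamma_{\rm eCMI}\ge c\tau$. Together with (14), this is the second alternative of Theorem 2.

Since $\tau\le2(k/n)^{1/4}$ and $\sqrt{k/n}\le(k/n)^{1/4}$, the two alternatives and (1) give the stated lower bounds on $\mathsf{Bound}_\Gamma$. The matching upper bound is Theorem 1(a). ∎

## Appendix C. Proof of Corollary 3

Here $k=n$, so $\rho=\theta$ and $b$ is a universal constant. Since $0\le\Delta\le4$, the inequality $\mathbb E\Delta>b$ implies $\mathbb P(\Delta\ge b/2)\ge b/8$, and we are done.

Otherwise (15) holds. Let $G_S$ be the set of $w\in\mathcal W$ for which $(\sqrt k\,w(j))_{j\in N}$ agrees with $V$. Then $\mathbb E\,Q(S)(G_S)\ge1/8$, so $Q(S)(G_S)\ge1/16$ with probability at least $1/16$.

For each fixed $t$, Lemma 10(a) and (8) give $\mathbb P(|V_j-t|\le\rho)\le9\rho\le2^{-14}$. Independence of the $V_j$, a union bound and Fubini's theorem yield
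$$\mathbb E\,P(G_S)\le2^m\,2^{-14m/8}=2^{-3m/4}.$$
Thus $P(G_S)\le2^{-m/2}$ except with probability at most $2^{-m/4}\le1/32$. Both events hold with probability at least $1/32$. On their intersection, Lemma 10(b) gives
$$\mathrm{KL}(Q(S)\|P)\ge(m/32-1)\log2\ge cn.\qquad∎$$

## Appendix D. Proofs of Theorems 4 and 5

### D.1 Accuracy Forces Correlation with the Sample

For $p\in[-1,1]^d$, let $\mathcal D_p$ be the product distribution on $\mathcal Z$ with mean $\mu=p/\sqrt d$. Put $\nu=1/(16\varepsilon^2)-1$, so that $3/(64\varepsilon^2)\le\nu\le n$. Draw the variables $(1+p_j)/2$ independently from $\mathrm{Beta}(\nu/2,\nu/2)$. Then
$$\mathbb Ep_j^2=\frac1{\nu+1}=16\varepsilon^2,\qquad\mathbb Ep_j^4=\frac3{(\nu+1)(\nu+3)}\le3(\mathbb Ep_j^2)^2.$$
Since $\|\mu\|\ge\frac1d\sum_j|p_j|$, Hölder's inequality gives
$$\mathbb E\|\mu\|\ge\mathbb E|p_1|\ge\frac{(\mathbb Ep_1^2)^{3/2}}{(\mathbb Ep_1^4)^{1/2}}\ge2.3\,\varepsilon.$$

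Run all the algorithms on the same sample, obtaining $W^1,\dots,W^M$. Let $\zeta=(n+\nu)\mu-\sum_iZ_i$. For each $p$ and $a$, the definitions give
$$n\,\mathrm{EGE}(\mathcal A_a)+\nu\,\mathrm{Exc}(\mathcal A_a)=\nu\|\mu\|-\mathbb E[\langle W^a,\zeta\rangle\mid p].\tag{18}$$

Given $S$, the outputs are independent of $p$. By conjugacy, the variables $(1+p_j)/2$ are conditionally independent Beta variables whose parameters sum to $n+\nu$, and $\mathbb E[\zeta\mid S]=0$.

A centered $\mathrm{Beta}(s,t)$ variable is sub-Gaussian with variance proxy $1/(4(s+t+1))$ [MA17]. Hence, given $S$ and the outputs, each $\langle W^a,\zeta\rangle$ is centered and sub-Gaussian with variance proxy $(n+\nu)/d\le2n/d$. The sub-Gaussian maximal inequality gives
$$\mathbb E\max_a\langle W^a,\zeta\rangle\le2\sqrt{\frac{n\log M}d}\le\frac1{40\varepsilon}.$$

Take the minimum over $a$ in (18) and average over $p$. We find a $p$ for which the left side of (18) is at least $2.3\,\nu\varepsilon-1/(40\varepsilon)$ for every $a$. Fix this $p$. Every listed algorithm with excess risk at most $\varepsilon$ then satisfies
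$$\sum_i\kappa_i=n\,\mathrm{EGE}\ge1.3\,\nu\varepsilon-\frac1{40\varepsilon}\ge\frac1{40\varepsilon},\qquad\kappa_i=\mathbb E\langle W,Z_i-\mu\rangle.\tag{19}$$

### D.2 Proof of Theorem 4

Fix an algorithm satisfying (19). By (1), it suffices to bound $\Gamma_{\rm iMI}$, $\Gamma_{\rm eCMI}$ and $\Gamma_{\rm ld}$.

**The terms MI and iMI.** For fixed $\|w\|\le1$, Hoeffding's lemma shows that $\langle w,Z_i-\mu\rangle$ is centered and sub-Gaussian with variance proxy $1/d$. The Donsker–Varadhan inequality gives $\lambda\kappa_i\le I(W;Z_i)+\lambda^2/(2d)$ for all $\lambda>0$. Thus $\kappa_i\le\sqrt{2I(W;Z_i)/d}$. Summing and using (19) gives $\Gamma_{\rm iMI}\ge c\sqrt d/(n\varepsilon)$.

**The terms CMI and eCMI.** Apply Lemma 8 with $m=d$, $\omega=W$ and $X_{s,i}=\tilde Z_{s,i}$. Then $\ell_i=L_i$, and the $\kappa_i$ are those of (19). Put $a_i=\sqrt{I(L_i;U_i)}\in[0,1]$. By Cauchy–Schwarz,
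$$\frac1{40\varepsilon}\le\sum_i\sqrt{2v_i}\,a_i\le\Big(2C_0\Big(1+\frac nd\Big)\sum_ia_i^2\Big)^{1/2}.$$
Therefore $\sum_ia_i^2\ge c\min\{d,n\}/(n\varepsilon^2)$, and (1) gives the bound on $\Gamma_{\rm eCMI}$.

**The terms iCMI and ld.** Relabel the indices so that $v_1\ge\dots\ge v_n$. Lemma 8 with $J=[i]$ gives $v_i\le C_0(1/i+1/d)$. Let $A_i=a_1+\dots+a_i\le i$, with $A_0=0$. Then $a_i/\sqrt i\le2(\sqrt{A_i}-\sqrt{A_{i-1}})$, so
$$\frac1{40\varepsilon}\le\sqrt{2C_0}\sum_ia_i\Big(\frac1{\sqrt i}+\frac1{\sqrt d}\Big)\le\sqrt{2C_0}\Big(2\sqrt{A_n}+\frac{A_n}{\sqrt d}\Big).$$
It follows that $n\Gamma_{\rm ld}=A_n\ge c\min\{\varepsilon^{-2},\sqrt d/\varepsilon\}$. ∎

### D.3 Proof of Theorem 5

Write $R=R_\Gamma(n,d)\in[n^{-1/2},1]$. Substitution in the table shows that $\psi_\Gamma(R)=R$, except in the first row when $d>n^2$. In that case, $\psi_\Gamma(R)\ge R=1$.

For the upper bound, use Theorem 1(b) with $\varepsilon=R$. In the exceptional case, use a constant output, whose bound is at most $4$.

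For the lower bound, take the linear problem and $\varepsilon=\min\{14R,1/8\}$. Since $nR^2\le\sqrt d$, Theorem 4 applies when $n\ge n_0$ and $\log M\le\sqrt d/(6400\cdot196)$. Fix the distribution that it provides, and consider any listed surrogate.

If its excess risk exceeds $\varepsilon$, then (4) gives $\mathbb E\Delta\ge\varepsilon-13/\sqrt n\ge R/16$. Otherwise,
$$\Gamma\ge c\,\psi_\Gamma(\varepsilon)\ge c\,\psi_\Gamma(14R)\ge c\,\psi_\Gamma(R)/196\ge cR/196.\qquad∎$$

## Appendix E. Helper Lemmata

These facts are known. The two parts of Lemma 8 are also used together in [Yue26].

**Lemma 8.** Let $(X_{s,i})_{s\in\{0,1\},i\in[n]}$ be i.i.d. vectors in $\{\pm m^{-1/2}\}^m$ with independent coordinates. Let the $U_i$ be fair bits, and let $\omega$ be any random vector with $\|\omega\|\le1$ on the same probability space. Put
$$\ell_i=\langle\omega,X_{1,i}-X_{0,i}\rangle,\qquad\kappa_i=\mathbb E[(2U_i-1)\ell_i],\qquad v_i=\mathbb E\ell_i^2.$$
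There is a universal $C_0$ such that, for all $i$ and every fixed $J\subseteq[n]$,
$$|\kappa_i|\le\sqrt{2v_i\,I(\ell_i;U_i)},\qquad\sum_{i\in J}v_i\le C_0\Big(1+\frac{|J|}m\Big).$$

*Proof.* Pinsker's inequality gives $\mathbb E\big[(\mathbb E[2U_i-1\mid\ell_i])^2\big]\le2I(\ell_i;U_i)$. The first claim follows by Cauchy–Schwarz.

Let $A$ have rows $\sqrt m\,(X_{1,i}-X_{0,i})$ for $i\in J$. Its entries are independent, centered and bounded by $2$. For such a matrix, [Ver18, Theorem 4.4.5] gives $\|A\|_{\rm op}\le C(\sqrt{|J|}+\sqrt m+t)$ with probability at least $1-2e^{-t^2}$. Hence $\mathbb E\|A\|_{\rm op}^2\le C_0(|J|+m)$. Finally, $\sum_{i\in J}\ell_i^2\le\|A\|_{\rm op}^2/m$ pointwise. ∎

**Lemma 9.** Let $H$ be continuous and convex on a compact convex set $\mathcal W$ of dimension $d'\le d$. If $W$ has density proportional to $e^{-\gamma H}$ on $\mathcal W$, then $\mathbb EH(W)\le\min H+d/\gamma$.

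*Proof.* Translate so that $H(0)=\min H=0$. The quantity
$$\gamma^{d'}\int_{\mathcal W}e^{-\gamma H(w)}\,\mathrm dw=\int_{\gamma\mathcal W}e^{-\gamma H(x/\gamma)}\,\mathrm dx$$
is nondecreasing in $\gamma$, because the domain grows and $\gamma H(x/\gamma)$ is nonincreasing by convexity. Its logarithmic derivative, $d'/\gamma-\mathbb EH(W)$, is therefore nonnegative. ∎

**Lemma 10.**

(a) A sum of $s$ independent uniform signs lies in a given interval of length $2t$ with probability at most $(t+1)/\sqrt s$.

(b) For probability measures $Q,P$ and an event $G$, $\mathrm{KL}(Q\|P)\ge Q(G)\log(1/P(G))-\log2$.

*Proof.* For (a), the interval contains at most $t+1$ possible values. Each has probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le s^{-1/2}$. For (b), apply data processing to the indicator of $G$ and bound the binary entropy by $\log2$. ∎
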